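# NEAR-OPTIMAL PRESERVATION OF SQUARED DISTANCES IN EVERY DIMENSION BY A CORRECTED LOÈVE-KARHUNEN EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite weighted ensemble of signals is to be represented by points of $\mathbb R^k$ so that the mean square error in the pairwise squared distances is least. This criterion is the s-stress of multidimensional scaling. Its exact minimization is NP-hard, and the truncated Loève-Karhunen (L-K) expansion can miss the minimum by an arbitrarily large factor.

We give a randomized polynomial-time approximation scheme for it. For each fixed $\varepsilon>0$, the scheme comes within a factor $1+\varepsilon$ of the best representation, linear or not, apart from an additive tolerance which may be exponentially small. It uses exactly $k$ coordinates, the degree of its running time does not depend on $k$, and it accepts any complete symmetric table of dissimilarities with zero diagonal. A single convex program with explicit rounding already gives the factor $2+\sqrt2$. For Euclidean data, we also prove that every local minimum in $k+4$ dimensions is at least as good as the global minimum in $k$ dimensions.

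## SECTION I

## INTRODUCTION

When objects are to be grouped by their mutual distances, a compressed description should retain those distances. Watanabe (ref 1) takes the search for the compression that does this best, on the average, as the central task in classifying continuous signals. His distance between two curves is the integral of the squared modulus of their difference. He then proves that the L-K system minimizes two other quantities, an entropy and the truncation error.

These two properties do not settle the question about distances. Truncation can only shorten distances, and a deliberately distorted representation may do much better (section VI). We therefore consider the question itself. Each signal may be assigned any point of $\mathbb R^k$, and the assignment is judged by the mean square error in Watanabe's distance. Let $E_k$ be the least possible error. We obtain three results.

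1. A convex program has a value $R_k$ with $R_k\le E_k\le(2+\sqrt2)R_k$. The upper bound is attained by an eigenfunction expansion followed by a correction of lengths (section III).
2. The factor $2+\sqrt2$ can be replaced by $1+\varepsilon$, in time polynomial in the size of the ensemble and uniformly in $k$ (section IV). An additive tolerance is allowed, and enters the running time through its logarithm.
3. For Euclidean data, every local minimum in $k+4$ dimensions has error at most $R_k$ (section V).

The second is the main result. The degree of its polynomial grows rapidly with $1/\varepsilon$, so it settles approximability without providing a practical procedure. Polynomial dependence on $1/\varepsilon$ is impossible unless NP has randomized polynomial-time algorithms (Appendix II). All the results concern squared distances, with all pairs present and weighted by the product of their frequencies. Unsquared distances and incomplete tables are not treated.

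The criterion is known in psychometrics from Takane, Young and de Leeuw (ref 2). Sonthalia et al. (ref 3) decompose the error of classical scaling under it, in a way related to our eq 4. Cayton and Dasgupta (ref 4) prove hardness results for embedding criteria of this kind. For the related Kamada-Kawai criterion there are algorithms with additive errors, whose bounds depend on the target dimension and on the spread of the distances (refs 5, 6). Błasiok and Tsourakakis (ref 7) improve the distances given by principal components by appending random coordinates. We know of no earlier constant-factor guarantee for s-stress in the prescribed dimension.

Criscitiello et al. (ref 8) study the removal of spurious local minima by extra dimensions when the data can be embedded exactly. The point of our third result is that the data need not be embeddable. We do not claim that four is the least possible number.

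Several tools are borrowed. The function $\Omega$ below is the squared spectral $k$-support norm (ref 9), whose use in relaxing rank constraints is known (refs 10, 11). Lemma 3 is a matrix form of pivotal sampling (ref 12). The greedy selection in Appendix I is an energy-increment argument in the style of ref 13. The tangential variations in section V follow the analysis of low-rank semidefinite programs in ref 14.

## SECTION II

## OPTIMIZATION OF DISTANCE PRESERVATION

There are $n\ge2$ types, with weights $w_\alpha>0$ of sum one. We write $\operatorname{Av}u=\sum_\alpha w_\alpha u(\alpha)$. The data form a nonzero real symmetric table $D$ with $D_{\alpha\alpha}=0$. We call them *Euclidean* if
$$D_{\alpha\beta}=\int|f^{(\alpha)}-f^{(\beta)}|^2\,dx$$
for some square-integrable curves. A *code* assigns a vector $z_\alpha\in\mathbb R^k$ to each type. Its loss is
$$L(z)=\sum_{\alpha,\beta}w_\alpha w_\beta\bigl(D_{\alpha\beta}-|z_\alpha-z_\beta|^2\bigr)^2,\qquad E_k=\min_zL(z).\tag{1}$$
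We may assume $1\le k\le n-1$.

Functions of the type carry the inner product $\langle u,v\rangle=\operatorname{Av}uv$. A kernel $A$ acts by $(Au)(\alpha)=\sum_\beta A(\alpha,\beta)w_\beta u(\beta)$. Its trace is $\operatorname{Av}A(\alpha,\alpha)$, and $\|A\|$ denotes its Hilbert-Schmidt norm. The orthogonal projection onto a subspace $U$ is $P_U$, and $J$ is the projection onto the functions of average zero. A symmetric kernel is *centered* if $A=JAJ$. Its eigenvalues are counted on the range of $J$, in descending order. "Positive" means positive semidefinite.

Put $K=-\frac12JDJ$, with eigenvalues $\lambda_j$. For Euclidean data $K$ is positive. For real curves, its unit eigenfunctions multiplied by $\sqrt{\lambda_j}$ are the L-K coefficients of the curves after the average curve is subtracted.

For a code put $K_z(\alpha,\beta)=z_\alpha\cdot z_\beta$ and $r_\alpha=K(\alpha,\alpha)-|z_\alpha|^2$. Then
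$$D_{\alpha\beta}-|z_\alpha-z_\beta|^2=r_\alpha+r_\beta-2(K-K_z)(\alpha,\beta).\tag{2}$$
For any function $r$ and any centered $A$,
$$\sum w_\alpha w_\beta\bigl(r_\alpha+r_\beta-2A(\alpha,\beta)\bigr)^2=Q(r)+4\|A\|^2,\qquad Q(r)=2\operatorname{Av}r^2+2(\operatorname{Av}r)^2.\tag{3}$$
A translation makes the code centered, $\operatorname{Av}z=0$, without changing its loss. For such a code
$$L(z)=Q(r)+4\|K-K_z\|^2.\tag{4}$$
In particular the minimum in eq 1 exists. For any code and any centered $Y$, the triangle inequality gives
$$L(z)^{1/2}\le\bigl(Q(r)+4\|K-Y\|^2\bigr)^{1/2}+2\|K_z-Y\|.\tag{5}$$
If $C=\operatorname{Av}zz^T$ and the code is displaced by $\Delta$, then
$$\|K_{z+\Delta}-K_z\|\le2(\operatorname{Av}\Delta^TC\Delta)^{1/2}+\operatorname{Av}|\Delta|^2.\tag{6}$$

We now relax the restriction on the rank. Throughout, $X$ denotes a positive centered kernel. Define
$$\Omega(X)=\sup_W\Bigl\{2\operatorname{tr}WX-\sum_{j\le k}\mu_j(W)^2\Bigr\},\tag{7}$$
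where $W$ runs over positive centered kernels with eigenvalues $\mu_j(W)$. With $r_X(\alpha)=(K-X)(\alpha,\alpha)$, put
$$R(X)=Q(r_X)+4\bigl(\|K\|^2-2\operatorname{tr}KX+\Omega(X)\bigr),\qquad R_k=\min_XR(X).\tag{8}$$
Both $\Omega$ and $R$ are convex.

Let $x_j$ be the eigenvalues of $X$. Its *tail* is $\tau=\sum_{j>k}x_j$. Its *level* is the number $\theta\ge x_k$ for which $\sum_{j\le k}(\theta-x_j)_+=\tau$.

**Lemma 1.** Let $X=X_0+X_1$, where both terms are positive and centered, and $X_0$ has rank at most $k$ and leading eigenvalues $c_1,\dots,c_k$. Choose $\theta\ge c_k$ with $\sum_j(\theta-c_j)_+=\operatorname{tr}X_1$. Then
$$\Omega(X)\ge\sum_{j\le k}\max(c_j,\theta)^2.$$
Equality holds when $X_0$ consists of the first $k$ spectral terms of $X$. Consequently, with $\theta$ the level of $X$,
$$\Omega(X)-\|X\|^2=\sum_{x_j<\theta}x_j(\theta-x_j)\ \ge\ \theta\tau\ \ge\ \sum_{j>k}x_j^2.\tag{9}$$

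*Proof.* Write $X_0=\sum_{j\le k}c_j\phi_j\otimes\phi_j$ with orthonormal $\phi_j$ of average zero. Take $W=\theta J+\sum_j(c_j-\theta)_+\phi_j\otimes\phi_j$. Its first $k$ eigenvalues are $\max(c_j,\theta)$, and
$$\operatorname{tr}WX\ge\operatorname{tr}WX_0+\theta\operatorname{tr}X_1=\sum_{j\le k}\max(c_j,\theta)^2.$$
This proves the inequality.

In the spectral case, von Neumann's trace inequality gives, for every admissible $W$,
$$\operatorname{tr}WX\le\sum_{j\le k}\mu_jx_j+\mu_k\tau\le\sum_{j\le k}\mu_j\max(x_j,\theta).$$
Equality follows from $2\mu a-\mu^2\le a^2$.

If $\tau=0$, all members of eq 9 vanish. Otherwise let $m$ be the number of $j\le k$ with $x_j<\theta$. Then $\sum_{x_j<\theta}x_j=m\theta$, which gives the identity in eq 9. The same quantity equals
$$\sum_{j\le k}(\theta-x_j)_+(\theta+x_j)-\sum_{j>k}x_j^2\ge(\theta+x_k)\tau-x_k\tau=\theta\tau.$$
The last inequality of eq 9 holds because $\theta\ge x_k$. ∎

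Thus $R(K_z)=L(z)$ for centered codes in $\mathbb R^k$, and $R_k\le E_k$. Also
$$\tfrac14R(X)\ge\|K-X\|^2+\bigl(\Omega(X)-\|X\|^2\bigr).\tag{10}$$

We count running time in real arithmetic, regarding the diagonalization of a symmetric matrix as a polynomial-time operation. By lemma 1, one diagonalization gives the value and a subgradient of $R$. By eq 10 the relevant region is bounded. The ellipsoid method (ref 15) therefore minimizes $R$ to accuracy $\delta\|D\|^2$ in time polynomial in $n$ and $\log(1/\delta)$.

## SECTION III

## CONSTANT-FACTOR PROPERTY OF THE CORRECTED EXPANSION

**Theorem 1.** From any positive centered $X$ one can construct, in deterministic polynomial time, a code in $\mathbb R^k$ with $L(z)\le(2+\sqrt2)R(X)$. Hence, for every table $D$ and every $k$,
$$R_k\le E_k\le(2+\sqrt2)R_k.$$

The construction truncates $X$ and restores the lost length of each vector without changing its mean. We state it in a form that will be used again.

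**Lemma 2.** For a decomposition $X=X_0+X_1$ as in lemma 1, one can construct in polynomial time a code in $\mathbb R^k$ with
$$L(z)\le R(X)+8\operatorname{tr}KX_1.$$

*Proof.* Put $a_\alpha=(\sqrt{c_j}\,\phi_j(\alpha))_{j\le k}$, $b_\alpha=X_1(\alpha,\alpha)$ and $b=\operatorname{tr}X_1$. If $b=0$, take $z=a$. Otherwise put $p_j=(\theta-c_j)_+/b$.

Independently for each type, choose an index $j$ with probability $p_j$. Replace the coordinate $a_{\alpha j}$ by $\pm(a_{\alpha j}^2+b_\alpha)^{1/2}$, with the sign drawn so that the mean remains $a_{\alpha j}$. The resulting $z_\alpha$ has squared length $X(\alpha,\alpha)$, mean $a_\alpha$ and covariance $b_\alpha\operatorname{diag}(p)$.

For $\alpha\ne\beta$, the error in eq 2 has mean $r_X(\alpha)+r_X(\beta)-2(K-X_0)(\alpha,\beta)$ and variance
$$4\sum_j\bigl(b_\beta p_ja_{\alpha j}^2+b_\alpha p_ja_{\beta j}^2+b_\alpha b_\beta p_j^2\bigr).$$
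For $\alpha=\beta$ the error is zero, so using the same expressions there can only increase the sum. By eq 3,
$$\mathbb EL(z)\le Q(r_X)+4\Bigl(\|K\|^2-2\operatorname{tr}KX_0+\sum_j(c_j+bp_j)^2\Bigr).$$
Since $c_j+bp_j=\max(c_j,\theta)$, lemma 1 gives the required bound in the mean. Each type has at most $2k$ outcomes, and $L$ is a sum over pairs. We may therefore fix the types one at a time without increasing the conditional mean. ∎

*Proof of theorem 1.* Take $X_1=\sum_{j>k}x_j\phi_j\otimes\phi_j$, and put $u_j=\langle\phi_j,(K-X)\phi_j\rangle$. Then
$$2\operatorname{tr}KX_1=\sum_{j>k}(2u_jx_j+2x_j^2)\le(1+\sqrt2)\sum_{j>k}(u_j^2+x_j^2)\le\frac{1+\sqrt2}{4}R(X),$$
by eq 9 and eq 10. Apply lemma 2. ∎

## SECTION IV

## APPROXIMATION SCHEME IN EVERY DIMENSION

**Theorem 2.** For every $\varepsilon>0$ there is a randomized algorithm which, given $w$, $D$, $k$ and $0<\delta<1/2$, returns with probability at least $1/2$ a code in $\mathbb R^k$ satisfying
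$$L(z)\le(1+\varepsilon)E_k+\delta\|D\|^2.$$
Its running time is bounded by a polynomial in $n$ and $\log(1/\delta)$ which depends only on $\varepsilon$.

Repetition makes the probability of failure as small as desired. The proof distinguishes two situations. If many of the $k$ coordinates are weak, the level is low and the convex solution can be rounded with little loss. If nearly all are strong, only a bounded number of strong directions must be discarded, and the task is to find them. The next two lemmas serve these purposes.

**Lemma 3.** Let $X$ have positive tail and level $\theta$, and put $V=(\Omega(X)-\|X\|^2)/\theta^2$. One can draw in polynomial time a code in $\mathbb R^k$ with
$$\mathbb E\,L(z)^{1/2}\le R(X)^{1/2}+2\theta\bigl(1+16\log(1+V)\bigr).$$

*Proof.* Write $X=X_{\rm top}+\theta\Pi$, where $X_{\rm top}$ contains the spectral terms with $x_j\ge\theta$. Then $0\le\Pi\le J$, the trace $m$ of $\Pi$ is an integer, $X_{\rm top}$ has rank $k-m$, and $V=\operatorname{tr}(\Pi-\Pi^2)$. We change $\Pi$ into a projection by steps of mean zero.

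At a given step let $\pi_j,\phi_j$ be the current eigenvalues and eigenfunctions. Let $\ell=\sum\pi_j\phi_j^2$ be the current diagonal, and put $v=\sum\pi_j(1-\pi_j)$. Suppose that some eigenvalues lie strictly between 0 and 1. Their sum is an integer $m'\ge\max(1,v)$, and there are at least two of them. Let $\pi_i$ be the smallest, so that the others have sum at least $m'/2$. With the convention $0/0=0$,
$$\sum_j\pi_j\operatorname{Av}(\phi_i^2\phi_j^2/\ell)\le1.$$
Hence one of the others satisfies $\operatorname{Av}(\phi_i^2\phi_j^2/\ell)\le2/m'\le4/(1+v)$.

Add to the current kernel, with a fair random sign,
$$\pm s(\phi_i\otimes\phi_j+\phi_j\otimes\phi_i),\qquad s^2=\min\{\pi_i\pi_j,\ (1-\pi_i)(1-\pi_j)\}.$$
The two new eigenvalues lie in $[0,1]$, and at least one is 0 or 1. The trace is unchanged, and $v$ decreases by $2s^2$. The diagonal changes by $d=\pm2s\phi_i\phi_j$. Since
$$(\ell+d)\log(\ell+d)\le\ell\log\ell+d(1+\log\ell)+d^2/\ell,$$
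the mean increase of $\operatorname{Av}\ell\log\ell$ is at most $8\cdot2s^2/(1+v)$. Along every path these bounds add up to at most $8\log(1+V)$.

After at most $n$ steps we have a projection $\Xi$ of rank $m$ with $\mathbb E\,\Xi=\Pi$. Put
$$H=\operatorname{Av}\bigl(\sqrt{\Xi(\alpha,\alpha)}-\sqrt{\Pi(\alpha,\alpha)}\bigr)^2.$$
The inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ gives $\mathbb EH\le8\log(1+V)$.

The centered kernel $Y=X_{\rm top}+\theta\Xi$ has rank $k$ and mean $X$, and $\|Y\|^2=\Omega(X)$. Therefore
$$\mathbb E\bigl[Q(r_X)+4\|K-Y\|^2\bigr]=R(X).$$
Take the code formed from the spectral terms of $Y$. For each type, rescale the last $m$ coordinates to have squared length $\theta\Pi(\alpha,\alpha)$, using any direction if they vanish. The new code has $|z_\alpha|^2=X(\alpha,\alpha)$. Before rescaling, these coordinates had second-moment matrix $\theta I$, so eq 6 gives
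$$\|K_z-Y\|\le2\theta\sqrt H+\theta H\le\theta(1+2H).$$
Eq 5 and Jensen's inequality finish the proof. ∎

**Lemma 4.** Suppose $E_k\le1$ and $0<\varepsilon\le1/5$. Let $S$ be spanned by the eigenfunctions of $K$ with $\lambda_j\ge\varepsilon^3$, and put $t=(\dim S-k)_+$. In time bounded by a polynomial in $n$ depending only on $\varepsilon$, one can list $t$-dimensional subspaces of $S$ with the following property. For some listed $U$ there is a centered code $z$ in $\mathbb R^k$ with
$$L(z)^{1/2}\le E_k^{1/2}+4\varepsilon,\qquad\operatorname{tr}P_UK_z\le4\varepsilon.$$

A net of all such subspaces would have size exponential in $k$. The proof, in Appendix I, avoids this by changing the optimal code.

*Proof of theorem 2.* We may assume $\varepsilon\le1/5$. Use theorem 1 to find a code $z^0$ with $L(z^0)\le(2+\sqrt2)(E_k+\delta\|D\|^2)$. Put $\sigma^2=L(z^0)+\delta\|D\|^2$, so that
$$E_k\le\sigma^2\le4E_k+5\delta\|D\|^2.$$
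It suffices to obtain loss $E_k+O(\varepsilon\sigma^2)$ with an absolute constant, and then to reduce $\varepsilon$ and $\delta$ by constant factors. Rescale $D$ so that $\sigma=1$, and put
$$\gamma=\varepsilon^2,\qquad\kappa=\varepsilon^3,\qquad q=\lceil\gamma^{-2}\rceil.$$
Whenever $R(X)\le4$, eq 9 and eq 10 give
$$\sum_j(x_j-\lambda_j)^2\le\|K-X\|^2\le1,\qquad\theta\tau\le\Omega(X)-\|X\|^2\le1.\tag{11}$$
The first inequality is that of Hoffman and Wielandt.

*Case A: $k>q$ and $\lambda_{k-q}<\gamma$.* Find $X$ with $R(X)\le E_k+\varepsilon^2$. If its tail is zero, it is the kernel of a suitable code. Otherwise, the indices $k-q<j\le k$ and eq 11 give
$$\tau\ge q\theta-q\gamma-\sqrt q.$$
Together with $\theta\tau\le1$ this yields $\theta^2-2\gamma\theta\le\gamma^2$, so $\theta\le3\gamma$. Also $V\le\theta^{-2}$, whence
$$\theta\log(1+V)\le2\sqrt\theta=O(\varepsilon).$$
For the code of lemma 3, the nonnegative variable $L(z)^{1/2}-E_k^{1/2}$ therefore has mean $O(\varepsilon)$. Markov's inequality completes this case.

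*Case B: $k\le q$ or $\lambda_{k-q}\ge\gamma$.* For each $U$ of lemma 4, minimize $R(X)$ to accuracy $\varepsilon^2$ subject to $\operatorname{tr}P_UX\le5\varepsilon$. Let $P'$ be the projection onto the range of $X^{1/2}(P_S-P_U)$, and put
$$X_0=X^{1/2}P'X^{1/2},\qquad X_1=X-X_0.$$
Then $X_0$ has rank at most $k$, $0\le X_1\le X$, and $X_1(P_S-P_U)=0$. Apply lemma 2, and keep the best of the resulting codes.

For the subspace promised by lemma 4 we have $R(X)^{1/2}\le E_k^{1/2}+5\varepsilon\le2$, so eq 11 applies. It remains to show that $\operatorname{tr}KX_1\le O(\varepsilon)$. Put $P=J-P_S$. Since $K$ commutes with $P_S$ and $P_SX_1P_S=P_UX_1P_U$,
$$\operatorname{tr}KX_1\le\|P_UKP_U\|\operatorname{tr}P_UX+\kappa\operatorname{tr}PX\le5\varepsilon(1+5\varepsilon)+\kappa\operatorname{tr}PX.\tag{12}$$

We split $\operatorname{tr}PX=\sum_jx_j\|P\phi_j\|^2$ into three parts.

- If $x_j\ge\gamma/2$, then $x_j\ge2\kappa$, and $\|P(K-X)\phi_j\|\ge\frac12x_j\|P\phi_j\|$. These indices contribute at most $8\|K-X\|^2/\gamma\le8/\gamma$.
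- By eq 11, at most $q+4\gamma^{-2}\le10\gamma^{-2}$ indices $j\le k$ have $x_j<\gamma/2$. They contribute at most $5/\gamma$.
- The indices $j>k$ contribute at most $\tau$. If $\theta\ge\gamma/2$, then $\tau\le2/\gamma$. If $\theta<\gamma/2$, the preceding count gives $\tau=\sum_{j\le k}(\theta-x_j)_+\le5/\gamma$.

The last term of eq 12 is thus at most $18\kappa/\gamma=18\varepsilon$. This completes the proof. ∎

## SECTION V

## LOCAL MINIMA WITH FOUR ADDITIONAL COORDINATES

**Theorem 3.** Let the data be Euclidean, and let $q\ge k+4$. If $z$ is a code in $\mathbb R^q$ at which $L$ has zero gradient and positive semidefinite Hessian, then $L(z)\le R_k$. In particular,
$$E_{k+4}\le R_k\le E_k.$$

*Proof.* Center and rotate the code so that $C=\operatorname{Av}zz^T=\operatorname{diag}(c_1,\dots,c_q)$. Put $y=(r+\operatorname{Av}r)/2$, let $Y$ be multiplication by $y$, and define
$$W=K+JYJ,\qquad N=W-K_z.$$
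By eq 2, for all functions $u,v$,
$$\sum w_\alpha w_\beta\bigl(D_{\alpha\beta}-|z_\alpha-z_\beta|^2\bigr)(u_\alpha-u_\beta)(v_\alpha-v_\beta)=4\langle u,Nv\rangle.$$
The vanishing of the gradient therefore says that $N$ annihilates every coordinate of $z$. For a variation $Z$ with $Z_\alpha\cdot z_\alpha=0$ for all $\alpha$, the condition on the Hessian reads
$$\sum_{i\le q}\langle Z_i,NZ_i\rangle\le\operatorname{Av}Z^TCZ+\operatorname{tr}\bigl[(\operatorname{Av}Zz^T)^2\bigr],\tag{13}$$
where the $Z_i$ are the coordinate functions of $Z$.

*Positivity of $W$ and $N$.* Suppose $y$ has a negative minimum $y_\alpha=-m$. Then $W+mJ=K+J(Y+m)J$ is positive. Since $NK_z=0$, the kernel $N+mJ$ is positive too. Evaluate its quadratic form at $J(\alpha,\cdot)=1_\alpha/w_\alpha-1$. Using $\operatorname{Av}y=\operatorname{Av}r$, we obtain
$$0\le r_\alpha+\operatorname{Av}y+m=2y_\alpha+m=-m,$$
a contradiction. Hence $y\ge0$, and $W$ and $N$ are positive.

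*The weak coordinates.* Let $\nu$ be the largest eigenvalue of $N$. We claim that
$$\sum_{i\le q}(\nu-c_i)_+\le2\nu.\tag{14}$$
Let $I=\{i:c_i<\nu\}$, which we may assume nonempty. Let $v$ be a unit eigenfunction for $\nu$. It is orthogonal to the coordinates of $z$. Let $g_\alpha\in\mathbb R^I$ be the part of $z_\alpha$ indexed by $I$. Let $h_\alpha=g_\alpha/|g_\alpha|$, or any unit vector of $\mathbb R^I$ if $g_\alpha=0$.

Apply eq 13 to $Z^a=v(e_a-h_ah)$, where $e_a$ is the $a$-th coordinate vector, and sum over $a\in I$. The left side becomes
$$(|I|-2)\nu+\sum_{a,b\in I}\langle vh_ah_b,N(vh_ah_b)\rangle\ge(|I|-2)\nu.$$
The right side becomes
$$\sum_{i\in I}c_i-\operatorname{Av}(v^2h^TCh)+\sum_{a,b,i\in I}T_{abi}^2,\qquad T_{abi}=\operatorname{Av}(vh_ah_bg_i).$$
The tensor $T$ is symmetric, and vanishes if any of its indices $j$ has $c_j=0$. Omitting those indices, Bessel's inequality gives
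$$\sum_iT_{abi}^2/c_i\le\operatorname{Av}(v^2h_a^2h_b^2).$$
Multiply by $c_a$ and sum over $a,b$. By symmetry and $c_a/c_i+c_i/c_a\ge2$, we get $\sum T_{abi}^2\le\operatorname{Av}(v^2h^TCh)$. Thus $(|I|-2)\nu\le\sum_{i\in I}c_i$, which is eq 14.

*Comparison with the convex program.* Eq 14 implies $\sum_i(\nu^2-c_i^2)_+\le4\nu^2$. The eigenvalues of $W$ exceeding $\nu$ are among the $c_i$. Therefore
$$\sum_{j\le k}\mu_j(W)^2\le k\nu^2+\sum_i(c_i^2-\nu^2)_+\le\sum_ic_i^2+(k+4-q)\nu^2\le\|K_z\|^2.$$
For every $X$, eq 7 and the convexity of $Q$ now give
$$\Omega(X)\ge2\operatorname{tr}WX-\|K_z\|^2,\qquad Q(r_X)\ge Q(r)+8\operatorname{tr}Y(K_z-X).$$
When these are inserted in eq 8, the terms in $X$ cancel:
$$R(X)\ge Q(r)+4\|K\|^2-4\|K_z\|^2+8\operatorname{tr}YK_z.$$
From $NK_z=0$ we have $\operatorname{tr}YK_z=\|K_z\|^2-\operatorname{tr}KK_z$. By eq 4 the right side is $L(z)$. ∎

The proof also describes the optimal codes for Euclidean data. In principal axes, their nonzero coordinates are eigenfunctions of $K+JYJ$. This is the L-K kernel, corrected by a nonnegative amount for each type.

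## SECTION VI

## EXAMPLE OF COMPRESSION: A COMMON SIGNAL AND MANY RARE ONES

Take orthonormal curves $f^{(0)},\dots,f^{(25k)}$. Give the first the weight $1-p$, and divide the weight $p$ equally among the others. All distinct curves are at squared distance 2.

The one-dimensional code which sends the common curve to 0 and the rare ones to $\sqrt2$ errs only on pairs of rare curves. Hence $E_1\le4p^2$.

Now let $P$ be any orthogonal projection of rank $k$. The mean of $\|Pf^{(i)}\|^2$ over the rare curves is at most $1/25$. By Minkowski's inequality, the mean of $\|P(f^{(i)}-f^{(0)})\|^2$ is at most $(6/5)^2$. The loss of the projected code is therefore at least
$$2p(1-p)(2-1.44)^2>0.6\,p(1-p).$$
As $p\to0$, the $k$-term L-K expansion, like every other $k$-term orthogonal expansion, becomes worse than a single well-chosen coordinate by an unbounded factor.

## APPENDIX I

## PROOF OF LEMMA 4

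Fix $0<\kappa<\Gamma$. Let $M$ be spanned by the eigenfunctions of $K$ with eigenvalues in $[\kappa,\Gamma]$, and put $\ell(\alpha)=P_M(\alpha,\alpha)$. The following lemma says that a code can be reflected in directions which are not concentrated on any type, after which its lengths can be restored cheaply.

**Lemma 5.** Let $z$ be a centered code with $\|K-K_z\|\le1$. Let $T\subset M$ have dimension at most $m$, and put $O=J-2P_T$ and $p(\alpha)=P_T(\alpha,\alpha)$. Suppose that $\|OKO-K\|\le1$ and $\operatorname{Av}(p^2/\ell)\le\omega$. If $\omega>0$ is small enough, there is a code $z'$ of the same dimension with
$$|z'_\alpha|=|z_\alpha|\ \text{ for all }\alpha,\qquad\|K_{z'}-OK_zO\|\lesssim\omega^{1/6}.$$
The smallness required, and the constants implied by $\lesssim$, depend only on $\kappa,\Gamma,m$.

*Proof.* Let $\tilde z=Oz$, with $O$ acting on each coordinate function. This code has kernel $OK_zO$ and the same matrix $C$ as $z$. We may suppose $C=\operatorname{diag}(c_j)$.

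For an orthonormal basis $\psi_i$ of $T$ put $a_i=\operatorname{Av}\psi_iz$ and $h_i=z\cdot a_i=K_z\psi_i$. Then
$$\tilde z-z=-2\sum_i\psi_ia_i,\qquad|a_i|^2\le\Gamma+1,\qquad a_i^TCa_i=\|h_i\|^2\le(\Gamma+1)^2.$$
Writing $h^2=\sum h_i^2$ and $d=|\tilde z|^2-|z|^2$, we obtain at every type
$$(\tilde z-z)^T(I+C)(\tilde z-z)\lesssim p,\qquad d^2\lesssim p(h^2+p).\tag{15}$$

Let $g$ be the part of $\tilde z$ in the coordinates with $c_j\le2\Gamma$. Choose a piecewise linear $\chi:\mathbb R\to[0,1]$ which equals 1 on $[\kappa,\Gamma]$ and vanishes outside $[\kappa/2,2\Gamma]$. Let $e(\alpha)$ be the norm of row $\alpha$ of $\chi(K)-\chi(K_{\tilde z})$.

For symmetric operators, $\|\chi(A)-\chi(B)\|\le\operatorname{Lip}(\chi)\|A-B\|$, as is seen by expanding in the two eigenbases. Since $\|K-K_{\tilde z}\|\le2$, we get $\operatorname{Av}e^2\lesssim1$. Comparing the norms of rows also gives
$$\sqrt\ell\le\sqrt{2/\kappa}\,|g|+e.\tag{16}$$

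Put $s=e^2+h^2+p$ and $\rho=\omega^{1/3}$. Then $\operatorname{Av}s\lesssim1$. We define $z'=\tilde z+\Delta$ in two cases.

Suppose first that $s\le\rho\ell$. If $\ell=0$, then $\tilde z=z$ at this type and we put $\Delta=0$. Otherwise, for small $\rho$, eq 15 and eq 16 give $|g|^2\ge\kappa\ell/8$ and $|d|\le|g|^2$. Rescale $g$ to have squared length $|g|^2-d$. This restores the original length, and
$$\Delta^T(I+C)\Delta\le(1+2\Gamma)\,d^2/|g|^2\lesssim\rho p.$$

At the remaining types put $z'=z$. There $\Delta^T(I+C)\Delta\lesssim p$ by eq 15, and Cauchy's inequality gives
$$\operatorname{Av}\bigl(p\,1_{s>\rho\ell}\bigr)\le\bigl(\operatorname{Av}(p^2/\ell)\bigr)^{1/2}\bigl(\operatorname{Av}s/\rho\bigr)^{1/2}\lesssim\omega^{1/3}.$$Thus $\operatorname{Av}\Delta^T(I+C)\Delta\lesssim\omega^{1/3}$, and eq 6 applies. ∎

*Proof of lemma 4.* Let $z^*$ be a centered optimal code, with kernel $K^*$. By eq 4, $\|K-K^*\|\le1$. Put $\kappa=\varepsilon^3$. Since $K^*$ has rank at most $k$, the Hoffman-Wielandt inequality gives $t\le\kappa^{-2}$. The case $t=0$ is trivial. Otherwise put
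$$\Gamma=3t/\varepsilon,\qquad B=\lceil16\Gamma^2t/\varepsilon^2\rceil,\qquad\zeta=\frac{\varepsilon}{2t(\Gamma+1)}.$$
A further small number $\eta$ will be chosen last, in terms of these. All the parameters, and their reciprocals, are bounded in terms of $\varepsilon$ alone.

*Step 1: a subspace which the optimum nearly discards.* There is a $t$-dimensional $U_0\subset S$ annihilated by $K^*$. Write a unit $u\in U_0$ as $u'+u''$, with $u'\in M$ and $u''$ belonging to the eigenvalues above $\Gamma$. From $\|Ku\|\le1$ we have $\|Ku''\|\le1$ and $\|u''\|\le1/\Gamma$. Hence
$$\langle u',K^*u'\rangle=\langle u'',K^*u''\rangle\le2/\Gamma,\qquad\|u'\|^2\ge3/4.$$
So $U_1=P_MU_0$ has dimension $t$, and $\operatorname{tr}P_{U_1}K^*\le\varepsilon$.

*Step 2: separating the concentrated part.* Divide $[\kappa,\Gamma]$ into $B$ equal intervals, and correspondingly write $M=\bigoplus M_b$. Put $G_b=P_{M_b}U_1$. Starting from $A_b=\{0\}$, repeat the following operation. If some type $\alpha$ and some unit $u\in G_b$ satisfy
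$$(u-P_{A_b}u)(\alpha)^2>\eta\zeta^2\ell(\alpha),$$
adjoin the function $P_{M_b}(\alpha,\cdot)$ to $A_b$.

That function represents evaluation at $\alpha$ on $M_b$ and has squared norm at most $\ell(\alpha)$. Each operation therefore raises $\operatorname{tr}P_{A_b}P_{G_b}$ by more than $\eta\zeta^2$. The process ends after at most $t/(\eta\zeta^2)$ operations.

Let $F_b\subset M_b\ominus A_b$ be spanned by the left singular vectors of $(I-P_{A_b})|_{G_b}$ with singular values at least $\zeta$. Then $\dim F_b\le t$. Every unit $\psi\in F_b$ is the image of a vector of norm at most $1/\zeta$, so it satisfies $\psi^2\le\eta\ell$.

Every unit vector of $U_1$ is within $\zeta$ of $\bigoplus(A_b\oplus F_b)$. Let $U_2$ be the projection of $U_1$ into this sum. It has dimension $t$, and $P_{U_2}-P_{U_1}$ has trace norm at most $2t\zeta$. The quadratic form of $K^*$ on unit vectors of $M$ is at most $\Gamma+1$. Hence $\operatorname{tr}P_{U_2}K^*\le2\varepsilon$.

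*Step 3: a substitute for the diffuse part.* We construct $F'_b\subset M_b\ominus A_b$ by a fixed rule which uses $A_b$ but not $F_b$. Put $d=\lceil1/\eta\rceil$.

If $\dim(M_b\ominus A_b)<td$, take the whole space. Otherwise take $t$ disjoint groups of $d$ vectors from an orthonormal basis of that space, and form $\psi'=d^{-1/2}\sum\pm\phi_i$ from each group. For independent fair signs,
$$\mathbb E\,\psi'^4\le3d^{-2}\Bigl(\sum\phi_i^2\Bigr)^2\le3d^{-2}\ell\sum\phi_i^2.$$
By trying all signs we can thus arrange $\operatorname{Av}(\psi'^4/\ell)\le3\eta$. Let $F'_b$ be the span of the $t$ functions so obtained.

*Step 4: exchanging the two parts.* In the first case of step 3 we have $F_b\subset F'_b$, and we put $T_b=\{0\}$. In the second case, the singular value decomposition provides an orthonormal basis $u_i$ of $F_b$ and orthonormal $u'_i\in F'_b$ with $\langle u_i,u'_j\rangle=s_i\delta_{ij}$ and $s_i\ge0$. Let $T_b$ be the span of the functions $u_i+u'_i$.

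Put $T=\bigoplus T_b$ and $O=J-2P_T$. Then $O$ fixes every $A_b$ and sends $u_i$ to $-u'_i$. Hence
$$U_3=OU_2\subset\Sigma,\qquad\text{where }\Sigma=\bigoplus_b(A_b\oplus F'_b).$$

We check the hypotheses of lemma 5. On each $M_b$, the operator $K$ differs from a scalar by at most $\Gamma/B$ in operator norm. Since $\dim T\le tB$,
$$\|OKO-K\|=2\|P_TK-KP_T\|\le4(\Gamma/B)\sqrt{tB}\le\varepsilon.$$
The functions $u_i+u'_i$ are orthogonal, with squared norms at least 2. So the diagonal of $P_{T_b}$ is at most the sum of the diagonals of $P_{F_b}$ and $P_{F'_b}$. Thus $p$ is at most a sum of $2tB$ or fewer squares $\psi^2$, each with $\operatorname{Av}(\psi^4/\ell)\le3\eta$. It follows that
$$\operatorname{Av}(p^2/\ell)\le12t^2B^2\eta.$$

Choose $\eta$ so small that lemma 5, applied to $z^*$, gives $\|K_{z'}-OK^*O\|\le\varepsilon/\sqrt t$. Then $\operatorname{tr}P_{U_3}K_{z'}\le3\varepsilon$. Also $\|K-OK^*O\|\le\|K-K^*\|+\varepsilon$. By eq 4 and eq 5,
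$$L(z')^{1/2}\le E_k^{1/2}+4\varepsilon.$$
Let $z$ be the centered translate of $z'$. Neither the loss nor the trace on $U_3$ changes, and $\|K-K_z\|\le1$ by eq 4.

*Step 5: the list.* The space $\Sigma$ is determined by $B$ lists, each of at most $t/(\eta\zeta^2)$ types, and its dimension is bounded in terms of $\varepsilon$. Run through all such choices of types. For each resulting $\Sigma$, list a net of its $t$-dimensional subspaces, of mesh $\varepsilon/(\Gamma+1)$ in the trace norm of the projections.

The size of each net is bounded in terms of $\varepsilon$, so the whole list takes polynomial time to produce. The member $U$ nearest to $U_3$ satisfies $\operatorname{tr}P_UK_z\le4\varepsilon$. ∎

## APPENDIX II

## DISCUSSION OF EXACT MINIMIZATION

**Theorem 4.** It is NP-hard to compute $E_1$ to relative accuracy $1/(100n^4)$, even for normalized curves of equal weight.

*Proof.* Let $A$ be the adjacency matrix of a graph on an even number $n$ of vertices. Finding the largest number $b$ of edges cut by a division into equal halves is NP-hard. This follows from the maximum cut problem (ref 16) by adding isolated vertices.

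Put $\xi=1/(100n^2)$, and take unit vectors with Gram matrix $I-\xi A$. Then $D=2+2\xi A$ off the diagonal. For a centered scalar code, expansion of eq 1 gives
$$L(z)=c+G(z)-4\xi a(z),$$
where $c$ is an explicit constant and
$$G(z)=2\operatorname{Var}(z^2)+8\bigl(\operatorname{Av}z^2-\tfrac12\bigr)^2,\qquad a(z)=n^{-2}\sum A_{\alpha\beta}(z_\alpha-z_\beta)^2.$$

Let $s_\alpha=\pm1/\sqrt2$ have the sign of $z_\alpha$. Then $G\ge2\operatorname{Av}(z^2-\frac12)^2\ge\|z-s\|^2$, and
$$|a(z)-a(s)|\le2\|z-s\|\,\|z+s\|\le2\sqrt G\,(\sqrt2+\sqrt G).$$
Therefore
$$L(z)-c\ge G/2-128\xi^2-4\xi a(s).$$
Here $a(s)\le1$ equals $4/n^2$ times the number of edges cut by $s$.

If $s$ is unbalanced, then $G\ge(\operatorname{Av}s)^2\ge2/n^2$, and $L(z)>c$. A balanced $s$ is itself a centered code with $G=0$. Consequently
$$0\le c-16\xi b/n^2-E_1\le128\xi^2.$$
Thus $E_1$, known to within $0.05/n^4$, determines $b$. Since $E_1\le\|D\|^2\le5$, the theorem follows. ∎
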